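# The Path of Centers of a Linear Program Has Few Breakpoints on Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Murty's interior point method for LP follows the centers of the largest inscribed balls centered on the objective planes. Its original analysis claimed that, with $m$ constraints in $n$ variables, the set of constraints touching the ball changes at most $2m$ times. A single polytope can have exponentially many changes. We ask whether the claim holds on average over the directions of the inequalities, and prove that it does for all data in general position. The average is at most $m$ over the bounded feasible regions, and at most $m-n$ over the LPs that have an optimum. The second bound is tight up to a constant factor when $m=O(n)$. It follows that, with exact centering, Stage 1 of the method needs at most $2(m-n+1)$ centering steps on average, even from the worst starting points.*

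*We also consider the typical cell of a stationary Poisson hyperplane process whose normals are almost surely in general position. Here the mean number of changes is at most $n$, and this is best possible. For uniformly distributed normals it is $(2/\pi+o(1))n$.*

**Key words:** Linear programming (LP), sphere method, path of centers, touching constraints, average case analysis, hyperplane arrangements, Poisson hyperplane process

## 1. Brief History of the Problem

Murty [10] introduced an interior point method, later called the sphere method, for the LP

$$\text{minimize } cx \quad\text{subject to}\quad Ax\ge b. \tag{1}$$

Here $A$ is of order $m\times n$, its rows $A_{i.}$ have Euclidean norm 1, and $c$ is a row vector. We assume $m>n\ge2$.

A **centering step** at the objective value $t$ finds the largest ball inside the feasible region whose center $x(t)$ lies on the plane $cx=t$. The points $x(t)$ form the **path of centers**. The constraints whose hyperplanes touch the ball form the **touching set**.

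The analysis in [10] has two parts. Theorem 9 there asserts that the touching set changes at most $2m$ times along the path. Theorem 10 asserts that the method spends a bounded number of iterations between two changes.

As reported in [11], Mirzaian found an error in the original analysis. The paper [11] offers a different argument for an $O(m)$ iteration bound for a version of the method, which we neither use nor assess. The assertion about touching sets cannot hold for every polytope, because the exponential examples of parametric programming [2, 7, 9] carry over to it (see Section 3).

## 2. Averaging Over the Directions of the Inequalities

Keep the $m$ hyperplanes of (1) fixed, and allow each inequality to point either way. The nonempty feasible regions are then the cells of a hyperplane arrangement. Averages over these cells are known for the two classical paths of LP.

- Adler [1] and Haimovich [8] showed that parametric simplex paths have average length $O(\min\{n,m-n\})$.
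- Dedieu, Malajovich and Shub [4] showed that the central path has average total curvature at most $2\pi n$. See also [5].

We ask: **is the linear bound claimed in [10] true on average, in every arrangement in general position?** We know of no earlier bound on this average that is polynomial in $m$ and $n$.

The path of centers comes from a parametric LP, but the theorems of [1, 8] do not cover it. In their setting a moving hyperplane moves the same way for the cells on both of its sides. Here, as the radius grows, it moves into each of them. One can apply their count to the resulting $2m$ hyperplanes in $R^{n+1}$, but this loses a factor exponential in $n$. We keep their basic idea, that the multipliers determine the directions of the inequalities, and apply it to tangent balls instead of vertices.

Theorem 3 answers the question, and Theorem 4 gives the consequence for the algorithm. Theorem 5 shows how tight the count is. Theorems 6 and 7 give sharp results in terms of $n$ alone for Poisson hyperplanes.

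## 3. The Path of Centers

Let $s_i(x)=A_{i.}x-b_i$ and $H_i=\{x:s_i(x)=0\}$. We assume throughout that the data are in **general position**, which means the following.

**(G1):** Any $n$ of the vectors $A_{1.},\dots,A_{m.},c$ are linearly independent.

**(G2):** No $n+1$ of the hyperplanes $H_i$ have a common point.

For $\sigma\in\{-1,1\}^m$ let $K(\sigma)=\{x:\sigma_is_i(x)\ge0\text{ for all }i\}$. If this set is nonempty we call it a **cell**. Its vertices are simple, so it has interior points. There are $\binom{m-1}{n}$ bounded cells [3].

A cell is **solvable** if $cx$ is bounded below on it. There are $\binom mn$ solvable cells. To see this, take a set $B$ of $n$ indices, let $v$ be the common point of their hyperplanes, and write $c=\sum_{i\in B}y_iA_{i.}$. By (G1) no $y_i$ is zero. So $v$ is optimal in exactly one cell, given by $\sigma_i=\operatorname{sign}y_i$ on $B$ and $\sigma_i=\operatorname{sign}s_i(v)$ elsewhere. For this $\sigma$,

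$$cx-cv=\sum_{i\in B}|y_i|\,\sigma_is_i(x). \tag{2}$$

Hence the optimum is unique, and the sets $K(\sigma)\cap\{x:cx\le t\}$ are compact.

Fix a solvable cell. Let $\underline t$ and $\bar t\le\infty$ be the infimum and supremum of $cx$ on it, and define

$$\hat K=\{(x,\delta):\sigma_is_i(x)\ge\delta\text{ for all }i\},\qquad \delta(t)=\max\{\delta:(x,\delta)\in\hat K,\ cx=t\}. \tag{3}$$

By (2), $\delta(t)$ is finite for every real $t$. It is piecewise linear and concave, and it is positive exactly on $(\underline t,\bar t)$. A **breakpoint** is a value in this open interval at which its slope changes, and the corresponding ball is a **breakpoint ball**. Let $N(\sigma)$ be the number of breakpoints.

By LP duality, a point of $\hat K$ maximizes $\delta-\mu cx$ over $\hat K$ iff there is a vector $\pi$, supported on the constraints active at that point, such that

$$\pi\ge0,\qquad \sum_i\pi_i=1,\qquad \sum_i\pi_i\sigma_iA_{i.}=\mu c. \tag{4}$$

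By (G1), every solution $\pi$ of (4) has at least $n$ positive entries.

**Theorem 1** *For each $t$ the maximum in (3) is attained at a unique point $x(t)$. The function $x(t)$ is continuous, and it is affine on every interval on which $\delta(t)$ is affine. In $(\underline t,\bar t)$ the touching set changes exactly at the breakpoints.*

**Proof:** An optimum dual solution of (3) satisfies (4). By complementary slackness, every optimum $x$ satisfies $\sigma_is_i(x)=\delta(t)$ for the same $n$ or more indices. By (G1) these equations determine $x$.

The graph of $\delta(t)$ is the upper boundary of the image of $\hat K$ under $(x,\delta)\mapsto(cx,\delta)$. The preimage in $\hat K$ of an edge or vertex of this graph is a face of $\hat K$. By uniqueness, that face is an edge or a vertex respectively. The active set is constant on the relative interior of a face, and different faces have different active sets. ■

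Replacing $c$ by $-c$ does not change the centers. So we say that a cell **has a path** if it is solvable for $c$ or for $-c$, and we define $N(\sigma)$ for all such cells.

**Why an average is needed:** Goldfarb's cube [2, 7] is a polytope $P\subset R^d$ with $2d$ facets and a planar projection with $2^d$ vertices. So in suitable coordinates $v_d>0$ on $P$, and $h(t)=\max\{v_d:v\in P,\ v_1=t\}$ has at least $2^{d-1}-2$ interior breakpoints.

Minimize $v_1$ over the thin wedge $\{(v,\zeta):v\in P,\ |\zeta|\le\eta v_d\}$. For $v$ in the interior of $P$ and small $\eta$, the largest ball centered at $(v,0)$ has radius $\eta v_d/\sqrt{1+\eta^2}$. Also $\delta(t)\le\eta h(t)$. Hence $\delta(t)/\eta\to h(t)$ as $\eta\to0$, and for small $\eta$ the function $\delta(t)$ has a breakpoint near each breakpoint of $h$. This survives a small perturbation into general position, and gives $N\ge2^{n-2}-2$ with $m=2n$.

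## 4. The Average Number of Breakpoints

Let $S$ be a set of $n+1$ indices. A ball touching their hyperplanes solves

$$\tau_is_i(x)=\delta,\qquad i\in S, \tag{5}$$

for some sign vector $\tau$. There can be $2^n$ such balls. To find out which of them can be breakpoint balls, define

$$Y(S)=\Big\{y\in R^S:\ \sum_{i\in S}y_iA_{i.}\text{ is a multiple of }c\Big\}.$$

Let $\mathcal T(S)$ be the set of sign vectors of those $y\in Y(S)$ that have no zero entry.

**Theorem 2**

**(a):** *The set $\mathcal T(S)$ consists of exactly $n+1$ pairs $\pm\tau$.*

**(b):** *Let $K(\sigma)$ be a cell that has a path. A ball of positive radius inside it is a breakpoint ball iff its touching set contains a set $S$ of $n+1$ indices such that $\sigma_S\in\mathcal T(S)$ and the system (5) with $\tau=\sigma_S$ is nonsingular.*

**Proof: (a):** The rows indexed by $S$ have rank $n$, so $Y(S)$ is a plane. By (G1), a nonzero vector in it has at most one zero entry. Thus the equations $y_i=0$ define $n+1$ distinct lines through the origin of this plane. They cut it into $n+1$ pairs of opposite sectors.

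**(b):** The ball $(x,\delta)$ is a breakpoint ball iff it maximizes $\delta-\mu cx$ over $\hat K$ for more than one value of $\mu$, and hence for an interval of values.

Suppose that it does. For each such $\mu$, Carathéodory's theorem gives a solution $\pi$ of (4), supported on touching constraints, for which the vectors $(\sigma_iA_{i.},1)$ with $\pi_i>0$ are linearly independent. Its support has $n$ or $n+1$ elements.

A given support of size $n$ occurs for at most one $\mu$. Indeed, the last equation in (4) then makes $\pi$ equal to $\mu$ times a fixed vector, and $\sum\pi_i=1$ fixes $\mu$. So for some $\mu$ the support $S$ has $n+1$ elements. Then (5) is nonsingular, and the vector $y_i=\sigma_i\pi_i$ shows that $\sigma_S\in\mathcal T(S)$.

Conversely, let $S$ be as stated. The vectors $y\in Y(S)$ with sign vector $\sigma_S$ and $\sum|y_i|=1$ form an open segment, and each gives a solution $\pi_i=|y_i|$ of (4). Since (5) is nonsingular, $\mu$ determines $\pi$. So $\mu$ takes more than one value on this segment. ■

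**Theorem 3** *For all $A,b,c$ in general position, the sum over the cells that have a path satisfies*

$$\sum_\sigma N(\sigma)\le(n+1)\binom m{n+1}. \tag{6}$$

*So the average of $N(\sigma)$ is at most $m-n$ over the solvable cells, and at most $m$ over the bounded cells.*

**Proof:** A breakpoint ball determines its cell and its objective value, so it is enough to count these balls. By Theorem 2(b), each is the solution of a nonsingular system (5) with $\tau\in\mathcal T(S)$. If the solution for $\tau$ is $(x,\delta)$, then the solution for $-\tau$ is $(x,-\delta)$. So a pair $\pm\tau$ gives at most one ball of positive radius. By Theorem 2(a), each $S$ gives at most $n+1$ balls, which proves (6). The averages follow from

$$(n+1)\binom m{n+1}=(m-n)\binom mn=m\binom{m-1}n.\qquad■$$

**Numerical example:** Take $s_1=x_1$, $s_2=x_2$, $s_3=0.6x_1+0.8x_2-2.4$ and $c=(1,1)$. Four circles touch the three lines. The plane $Y(S)$ consists of the vectors $(\mu-0.6\alpha,\ \mu-0.8\alpha,\ \alpha)$. So $\mathcal T(S)$ consists of $(+,+,+)$, $(+,-,+)$, $(-,-,+)$ and their negatives.

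| Center | Radius | $\sigma$ | Breakpoint ball? |
|---|---|---|---|
| $(1,1)$ | 1 | $(+,+,-)$ | yes |
| $(6,6)$ | 6 | $(+,+,+)$ | yes |
| $(-2,2)$ | 2 | $(-,+,-)$ | yes |
| $(3,-3)$ | 3 | $(+,-,-)$ | no |

Here (6) holds with equality.

## 5. The Average Number of Iterations in Stage 1

We state Stage 1 of [10] with exact centering. Choose a tolerance $\epsilon\ge0$, and let $K^\epsilon=\{x:\sigma_is_i(x)\ge\epsilon\text{ for all }i\}$. Start from a point $x^0$ whose slacks $\sigma_is_i(x^0)$ all exceed $\epsilon$, and put $t_1=cx^0$. Iteration $k$ has two steps.

**Step 1: Centering:** Find $x^k=x(t_k)$.

**Step 2: Descent:** From $x^k$ move as far as possible within $K^\epsilon$ in the direction $-c^T$. If $k\ge2$, also do this in the direction $x^k-x^{k-1}$. Keep the better end point, and let $t_{k+1}$ be its objective value.

We count the iterations until the end point minimizes $cx$ over $K^\epsilon$. For $\epsilon=0$ this is the exact optimum of the LP.

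**Theorem 4** *Let the data be in general position. In each solvable cell choose the tolerance and the starting point in any way allowed above. With exact centering, Stage 1 needs at most $2N(\sigma)+2$ iterations in $K(\sigma)$. So its average number of iterations over the solvable cells is at most $2(m-n+1)$.*

**Proof:** The first claim uses the idea of Theorem 10 in [10]. Let $t_\epsilon$ be the minimum of $cx$ on $K^\epsilon$. We have $\delta(t_\epsilon)\ge\epsilon$ and $\delta(t_1)>\epsilon$, so $\delta(t)>\epsilon$ on $(t_\epsilon,t_1]$ by concavity. Hence $x(t)\in K^\epsilon$ on $[t_\epsilon,t_1]$, and the move along $-c^T$ gives $t_{k+1}<t_k$ whenever $t_k>t_\epsilon$.

The breakpoints divide $(t_\epsilon,t_1]$ into at most $N(\sigma)+1$ intervals $(\alpha,\beta]$. Suppose $t_{k-1}$ and $t_k$ lie in the same interval. By Theorem 1, $x(\alpha)$ lies on the ray from $x^k$ in the direction $x^k-x^{k-1}$. It also lies in $K^\epsilon$, so $t_{k+1}\le\alpha$. Thus each interval contains at most two of the $t_k$. Now apply Theorem 3. ■

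The same bound holds in expectation, conditional on (1) having an optimum, for random data that are almost surely in general position and whose distribution is invariant under reversing inequalities. This is because every set of $2^m$ orientations contains the same number $\binom mn$ of solvable LPs.

## 6. How Tight Is the Count?

**Theorem 5** *For all $m>n\ge2$ there are data in general position for which the sum in (6) is at least $\frac n{m-1}$ times the right hand side of (6). For these data the average of $N(\sigma)$ is at least $\frac{n(m-n)}{m-1}$ over the bounded cells, and at least half of that over the solvable cells.*

So (6) is asymptotically exact when $m-n=o(n)$, and the bound $m-n$ is tight up to a constant factor when $m=O(n)$.

**Proof:** We use a cyclic arrangement. Choose $\theta_1<\dots<\theta_m$, and let

$$p_x(\theta)=x_1+x_2\theta+\dots+x_n\theta^{n-1}+\theta^n.$$

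Let $s_i(x)$ be $p_x(\theta_i)$ divided by the norm of $(1,\theta_i,\dots,\theta_i^{n-1})$. Let $cx=-x_n$, the sum of the roots of $p_x$. Vandermonde determinants show that (G1) and (G2) hold.

Call a maximal run of equal signs in $\sigma$ a *block*. At an interior point of $K(\sigma)$, the polynomial $p_x$ has a root in the gap between any two consecutive blocks. We use two kinds of cells.

**Case 1:** $\sigma$ has $n+1$ blocks, and the last is positive. The cell consists of the polynomials with one root in each of the $n$ gaps, so it is bounded. At the minimum of $cx$, the active set $B^-$ consists of the last indices of blocks $1,\dots,n$. At the maximum, the active set $B^+$ consists of the first indices of blocks $2,\dots,n+1$.

So $|B^-\setminus B^+|$ is one plus the number of blocks among $2,\dots,n$ that have length at least 2. Summing over all divisions into $n+1$ blocks gives

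$$\binom{m-1}n+(n-1)\binom{m-2}n=\frac{n(m-n)}{m-1}\binom{m-1}n. \tag{7}$$

**Case 2:** $\sigma$ has $n$ blocks, and the last is negative. Then $n-1$ roots lie in the gaps and one lies in $[\theta_m,\infty)$. The cell is solvable and unbounded. At the minimum, the active set $B^-$ consists of the last indices of all blocks.

In $K(-\sigma)$ the extra root lies in $(-\infty,\theta_1]$. There $cx$ has a maximum, whose active set $B^+$ consists of the first indices of all blocks. So $|B^-\setminus B^+|$ is the number of blocks of length at least 2. Summing over these pairs of cells gives

$$n\binom{m-2}{n-1}=\frac{n^2}{m-1}\binom{m-1}n. \tag{8}$$

Now perturb the unit rows so that every system (5) is nonsingular. Then perturb $b$ so that no ball touches $n+2$ hyperplanes. Small perturbations preserve the signs of the determinants in (G1) and (G2), and so they preserve the cells and their optimal active sets.

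The touching set now has $n$ elements between breakpoints and $n+1$ elements at a breakpoint. So each breakpoint exchanges one index. Near a vertex that minimizes or maximizes $cx$, the touching set is the active set of that vertex. In Case 1 this gives $N(\sigma)\ge|B^-\setminus B^+|$.

In Case 2, let $B^\infty$ be the touching set on the unbounded piece of the path in $K(\sigma)$. On this piece the slope of $\delta(t)$ is nonnegative. It is not zero, since otherwise the $n$ touching equations would fix $x(t)$.

The direction $d=dx/d\delta$ satisfies $\sigma_iA_{i.}d\ge1$ for all $i$. Equality holds on $B^\infty$, and nowhere else because the systems (5) are nonsingular. By (4), $c$ is a positive combination of the $\sigma_iA_{i.}$ with $i\in B^\infty$. So $B^\infty$ is the active set at the unique optimum of

$$\text{minimize } cd\quad\text{subject to}\quad\sigma_iA_{i.}d\ge1\text{ for all }i.$$

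This LP is unchanged by $(\sigma,c,d)\mapsto(-\sigma,-c,-d)$. Hence the unbounded piece of the path in $K(-\sigma)$ has the same touching set, and

$$N(\sigma)+N(-\sigma)\ge|B^-\setminus B^\infty|+|B^\infty\setminus B^+|\ge|B^-\setminus B^+|.$$

The sum of (7) and (8) is $\frac n{m-1}\,m\binom{m-1}n$, which is the first claim. The claim for bounded cells follows from (7). For one of $c$ and $-c$, the solvable cells carry at least half of the total, and we take that one as the objective. ■

## 7. A Sharp Bound in Terms of the Dimension for Poisson Hyperplanes

Let $\varphi$ be a probability distribution on the unit row vectors in $R^n$ that gives measure zero to every hyperplane through the origin. Let the pairs $(u,\beta)$ form a Poisson process with intensity $\gamma\,\varphi(du)\,d\beta$, where $\beta\in R$ and $\gamma>0$. Almost surely the hyperplanes $ux=\beta$ divide $R^n$ into polytopes [12].

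Fix $c\ne0$, and let $\bar N$ be the expected number of breakpoints of the typical cell. By stationarity, this is the expected number of centers of breakpoint balls per unit volume, divided by the expected number of cells per unit volume.

Let $U$ be a matrix with $n+1$ independent rows $u_0,\dots,u_n$ drawn from $\varphi$, and define $Y$ and $\mathcal T$ for these rows as in Section 4. Let $\lambda$ be the row vector of cofactors defined by $\lambda w=\det[U\ w]$ for all column vectors $w$. Then $\lambda U=0$, so $\lambda\in Y$. Almost surely $\lambda$ has no zero entry.

**Theorem 6** *For every such $\varphi$ and every $c\ne0$,*

$$\bar N=\frac{E\sum_{\tau\in\mathcal T}|\lambda\tau|}{2\,E\|\lambda\|_1}\le n. \tag{9}$$

*The supremum of $\bar N$ over $\varphi$ is $n$.*

**Proof: The formula.** Almost surely every finite subfamily of the hyperplanes is in general position, and no ball touches $n+2$ of them. By Theorem 2, the breakpoint balls then correspond one to one to the pairs $(S,\tau)$, $\tau\in\mathcal T(S)$, for which (5) is nonsingular and its solution is a ball of positive radius that meets no other hyperplane.

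The largest ball in a cell satisfies (4) with $\mu=0$, which needs $n+1$ positive multipliers. So this ball is unique, and the cells correspond in the same way to the pairs with $\tau=\pm\operatorname{sign}\lambda$.

We count both kinds of pairs with the Mecke formula, as in the classical description of the typical cell by its inball (see [12]). A fixed ball of radius $\delta$ meets no hyperplane with probability $e^{-2\gamma\delta}$. For fixed $U$ and $\tau$, the substitution $\beta_i=u_ix-\tau_i\delta$ has Jacobian $|\lambda\tau|$, which vanishes exactly when (5) is singular. So the expected number of breakpoint balls per unit volume is

$$\frac{\gamma^{n+1}}{(n+1)!}\ E\sum_{\tau\in\mathcal T}|\lambda\tau|\ \int_0^\infty e^{-2\gamma\delta}\,d\delta.$$

For the cells, the sum over $\tau$ is replaced by $2\|\lambda\|_1$. This proves the equality in (9).

**The inequality.** Rotate a vector in $Y$ through a half turn from $\lambda$ to $-\lambda$. It passes through sectors with sign vectors $\tau^0,\dots,\tau^{n+1}=-\tau^0$, and each coordinate changes sign exactly once. Put $q_k=\lambda\tau^k$. Then

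$$\tfrac12\sum_{\tau\in\mathcal T}|\lambda\tau|=\sum_{k=0}^n|q_k|. \tag{10}$$

The $q_k$ decrease from $\|\lambda\|_1$ to $-\|\lambda\|_1$, by $2|\lambda_i|$ when coordinate $i$ changes sign. Since $\sum\lambda_ju_j=0$ and the $u_j$ are unit vectors, $|\lambda_i|\le\sum_{j\ne i}|\lambda_j|$. So each decrease is at most $\|\lambda\|_1$.

For the index $k$ with $q_k>0\ge q_{k+1}$, this gives $|q_k|+|q_{k+1}|\le\|\lambda\|_1$. Since $|q_{n+1}|=|q_0|$, these are two of the terms in (10). Each of the other $n-1$ terms is at most $\|\lambda\|_1$. So (10) is at most $n\|\lambda\|_1$.

**The supremum.** Choose orthonormal coordinates in which $c$ has no zero entry. Let $u_i$ be the unit vector along $e_{J_i}+\eta\xi_i$, where $J_i$ is uniform on $\{1,\dots,n\}$ and $\xi_i$ is standard Gaussian, all independent. Let $\eta\to0$ with the $J_i$ and $\xi_i$ fixed.

If the $J_i$ miss some index, then $\lambda\to0$. Otherwise exactly two of them coincide, say $J_0=J_1$. Then $|\lambda_0|,|\lambda_1|\to1$, and the other entries of $\lambda$ tend to 0.

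In this case solve $yU=c$ with $y_0=0$. The other entries of $y$ have nonzero limits. The half turn is traced by $y+\alpha\lambda$ as $\alpha$ decreases from $\infty$ to $-\infty$, and coordinate $i$ changes sign at $\alpha=-y_i/\lambda_i$. This value stays bounded for $i=0,1$, and its absolute value tends to infinity for every other $i$.

So for small $\eta$ the sign changes of coordinates 0 and 1 are consecutive. Hence one term of (10) tends to 0 and the other $n$ tend to 2, while $\|\lambda\|_1\to2$. Since $|\lambda_i|\le1$, bounded convergence gives $\bar N\to n$. ■

By the first part of Theorem 4, Stage 1 with exact centering needs at most $2n+2$ iterations in expectation on the typical cell.

**Theorem 7** *If $\varphi$ is the uniform distribution, then $\bar N=(2/\pi+o(1))n$ as $n\to\infty$.*

**Proof:** Put $r=n+1$. We first replace $U$ by a standard Gaussian matrix $G$ with rows $R_iu_i$, where the lengths $R_i$ are independent of $U$. This leaves $\mathcal T$ unchanged. The cofactor vector of $G$ has entries $\Lambda_i=\lambda_i\prod_{j\ne i}R_j$.

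Let $\rho=ER_0$ and $\tilde\Lambda=\rho^{-1}\big(\prod_jR_j\big)\lambda$. By independence, replacing $\lambda$ by $\tilde\Lambda$ does not change the ratio in (9). Also

$$E\|\Lambda\|_1=E\|\tilde\Lambda\|_1,\qquad E\|\Lambda-\tilde\Lambda\|_1=E|1-R_0/\rho|\cdot E\|\Lambda\|_1.$$

Since $E|1-R_0/\rho|\to0$, replacing $\lambda$ by $\Lambda$ changes the ratio by $o(n)$.

By symmetry take $c=(0,\dots,0,1)$. The plane $Y$ for $G$ is the orthogonal complement of the first $n-1$ columns of $G$. So it is a uniformly random plane in $R^r$, and it is independent of the volume $V$ spanned by those columns.

Let $\Pi$ be the orthogonal projection onto $Y$. Then $\Lambda/V$ is the projection of the last column, turned through a right angle in $Y$. Given the first $n-1$ columns, it is a standard Gaussian vector in $Y$. So the ratio becomes

$$\frac{E\sum_{\tau\in\mathcal T}\|\Pi\tau\|}{2\,E\sum_i\|\Pi e_i\|}. \tag{11}$$

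We can write $Y$ as the set of vectors with entries $y_i=g_i\cdot\omega$, $\omega\in R^2$, where the $g_i$ are independent standard Gaussian vectors in $R^2$. By the law of large numbers, almost surely and uniformly over unit vectors $\omega$,

$$\|y\|^2/r\to1,\qquad \|y\|_1/r\to\sqrt{2/\pi}.$$

For $\tau\in\mathcal T$, the number $\|\Pi\tau\|=\max_{0\ne y\in Y}y\tau/\|y\|$ lies between the minimum and the maximum of $\|y\|_1/\|y\|$ on $Y\setminus\{0\}$. So $\|\Pi\tau\|/\sqrt r\to\sqrt{2/\pi}$ uniformly in $\tau$.

In the same way $\|\Pi e_i\|=(1+o(1))\|g_i\|/\sqrt r$ uniformly in $i$. So $\sum_i\|\Pi e_i\|/\sqrt r\to E\|g_0\|=\sqrt{\pi/2}$.

These two normalized quantities are bounded by 1 and $\sqrt2$ respectively, so their expectations converge too. Since $|\mathcal T|=2r$, the ratio (11) is $(2/\pi+o(1))r$. ■

## 8. Some Limitations, and an Open Question

Theorem 4 counts exact centering steps, and each of these is itself an LP. It does not bound the number of arithmetic operations, and it does not cover the approximate centering procedure of [10]. The lower bounds in Sections 6 and 7 concern breakpoints, not iterations.

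When $m$ is much larger than $n$, we have not determined the largest possible average. Over the solvable cells, Theorems 3 and 5 place it between $\frac14\min\{n,m-n\}$ and $m-n$.

For fixed $n$ this average stays bounded as $m$ grows. Indeed, the sets $\{(x,\delta):\sigma_is_i(x)\ge|\delta|\text{ for all }i\}$ are cells of an arrangement of $2m$ hyperplanes in $R^{n+1}$, and they all meet the hyperplane $\delta=0$. By the zone theorem [6] they have $O(m^n)$ vertices in total, with a constant depending on $n$.

Theorem 6 suggests the remaining question: is the average $O(n)$ in every arrangement in general position?
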